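\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\peel}{\mathrm{peel}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\NT}{N'_T}
\newcommand{\Nmu}{N'_{\mu}}

\title{Learning Gaussian Networks Drawn from the BGe Prior:\\
Polynomial Bounds for Almost All Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We ask how many cases are needed to learn the structure of a Gaussian network on $n$ variables whose parameters are drawn from the prior behind the BGe metric, with a diagonal prior matrix and $\NT\ge n+2$ degrees of freedom. We give a procedure that recovers the equivalence class with probability $1-\delta$. Its sample size and running time are polynomial in $n$, $\NT$, $1/\delta$, and a given bound $\kappa$ on a quantity determined by the chains of covered arcs in the network. We assume neither sparsity nor strong faithfulness. For almost all structures $\kappa$ can be taken polynomial in $n$. Hence, when the structure is drawn uniformly, polynomially many cases concentrate the posterior on one equivalence class, and we find that class in polynomial time. Conversely, consider structures with at most $k$ parents per variable and at most $s$ variables per chain, where $2\le s\le (k+1)/2$. Here $\kappa=\binom{k+1}{s}$ suffices, and every method needs at least of order $\kappa^{1/4}/k$ cases. The upper bound extends to other priors whose coefficients have bounded conditional densities and whose covariance matrices are well conditioned.
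\end{abstract}

\section{Introduction} \label{sec:intro}

Heckerman and Geiger (1995) derived a general Bayesian metric for network structures from likelihood equivalence, parameter independence, and parameter modularity. Its Gaussian form is the BGe metric. Their approach to learning depends on finding a small set $H$ of hypotheses that holds most of the posterior probability. They observed that distinct hypotheses overlap only in sets of measure zero. This observation does not tell us how large a database must be before a small $H$ exists, nor how to find one. There are exponentially many partial correlations, and some of them may be exponentially close to zero by accident.

In this paper, we address both questions for Gaussian domains. We suppose that the parameters are drawn from the BGe prior, with a diagonal matrix $T_0$ and $\NT\ge n+2$ degrees of freedom. From the chains of covered arcs in a structure $G$, we define its {\em block number} $\kappa(G)$. We then prove the following.

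\begin{enumerate}
\item Given $\kappa$, one procedure recovers every structure with $\kappa(G)\le\kappa$, up to equivalence and with probability $1-\delta$. It uses $(\NT\kappa/\delta)^{O(1)}$ cases and arithmetic operations (Theorem~\ref{thm:bge}). The structure may be dense and deep.
\item If the structure is drawn uniformly from all structures, or from all equivalence classes, then $(\NT/\delta)^{O(1)}$ cases and operations suffice. In particular, $H$ may consist of a single class (Theorem~\ref{thm:uniform}).
\item Let $\NT=n+2$. Consider the structures with at most $k$ parents per variable and at most $s$ variables per chain, where $2\le s\le(k+1)/2$. They can be learned from polynomially many cases if and only if $\binom{k+1}{s}$ is polynomial in $n$. When they can, polynomial time also suffices (Corollary~\ref{cor:iff}).
\end{enumerate}

\noindent
All probabilities include the draw of the parameters. The exponent that our proof gives exceeds one hundred, so the upper bounds are not practical sample sizes.

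Faithfulness alone gives no uniform finite-sample guarantee (Robins et al., 2003), and earlier guarantees add conditions on the parameters. Kalisch and B\"uhlmann (2007) assume sparsity and strong faithfulness, that is, a lower bound on nonzero partial correlations. Uhler et al.\ (2013) show that strong faithfulness fails for a large fraction of randomly chosen parameters. Van de Geer and B\"uhlmann (2013) assume sparsity and a condition on the sizes of coefficients under every ordering. Other analyses restrict the conditional variances (Ghoshal and Honorio, 2018; Gao et al., 2022). We instead prove, from the prior, the lower bounds that our procedure needs.

The closest earlier work counts calls to an exact test of independence. Mokhtarian et al.\ (2021) remove variables recursively with the help of Markov boundaries, as we do, and use $2^k n^{O(1)}$ tests. Zhang et al.\ (2024) show that the largest undirected clique of the essential graph governs the number of tests needed to check a proposed class. Franquesa Mon\'es et al.\ (2026) learn the class with a number of tests whose exponent is proportional to the size of that clique. Our block number is a relative of this parameter. A count of exact tests does not bound the sample size, however, because a dependence carried by a long path can be exponentially weak. Our main task is to design a procedure whose course never depends on such a dependence.

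We consider a domain $U$ of $n\ge 2$ continuous variables, and a database $D$ of $m$ complete cases that form a random sample. A {\em structure} $G$ is a directed acyclic graph on $U$, and $\Pi_z$ is the set of parents of $z$. The words {\em earliest} and {\em latest} refer to a fixed ordering in which parents precede children. A variable is not its own descendant. In a Gaussian network,
\begin{equation} \label{eq:model}
z = m_z+\sum_{x\in\Pi_z} b_{xz}\,x+\epsilon_z
\end{equation}
where the $\epsilon_z$ are independent normal variables with mean zero and variance $v_z>0$. Let $\Sigma$ be the covariance matrix. For $R\subseteq U$, let $W^R=(w^R_{xy})$ be the precision matrix of the marginal distribution of $R$. The partial correlation of $x$ and $y$ given the other members of $R$ is
\[
\rho^R_{xy}=-w^R_{xy}\big/\sqrt{w^R_{xx}w^R_{yy}} .
\]

A set $A$ is {\em ancestral} if it contains the parents of its members. We write $G[A]$ for the structure induced on $A$. Let $g_z$ be the vector with entry $1$ at $z$, entry $-b_{xz}$ at each $x\in\Pi_z$, and zeros elsewhere. For ancestral $A$,
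\begin{equation} \label{eq:precision}
W^A=\sum_{z\in A} g_zg_z'/v_z .
\end{equation}
The {\em moral graph} of $G[A]$ joins two variables if they are adjacent or have a common child in $A$. Separation in this graph implies conditional independence (Lauritzen, 1996). A {\em v-structure} is a pair of arcs $x\to z\leftarrow y$ with $x$ and $y$ nonadjacent. We use the following description of equivalence.

\begin{theorem}[Verma and Pearl, 1990] \label{thm:vp}
Two structures are equivalent if and only if they have the same adjacencies and the same v-structures.
\end{theorem}

\section{Chains of Covered Arcs} \label{sec:blocks}

An arc $x\to y$ is {\em covered} if $\Pi_y=\Pi_x\cup\{x\}$. These are the arcs whose reversal preserves equivalence (Chickering, 1995). A {\em block} is a sequence $Y=(y_1,\ldots,y_j)$, $j\ge1$, in which each $y_i\to y_{i+1}$ is a covered arc. We call $j$ its {\em length} and $Q=\Pi_{y_1}$ its {\em base}. Thus $\Pi_{y_i}=Q\cup\{y_1,\ldots,y_{i-1}\}$.

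The set $Q\cup Y$ is a clique of the moral graph, and that graph need not show which of its members form the block. We therefore define the {\em block number}
\[
\kappa(G)=\max_{Y}\binom{|Q|+|Y|}{|Y|}
\]
where the maximum is over the blocks of $G$.

\begin{assumption}[Bounded Block Number] \label{ass:block}
We are given a number $\kappa$ such that $\kappa(G)\le\kappa$.
\end{assumption}

For example, if $G$ has no covered arc, then $\kappa(G)\le n$, however dense $G$ may be. If every variable has at most $k$ parents, then $|Q|+|Y|\le k+1$, and so $\kappa(G)\le2^{k+1}$. If, in addition, every block has length at most $s\le(k+1)/2$, then
\begin{equation} \label{eq:ks}
\kappa(G)\le\binom{k+1}{s}.
\end{equation}

\section{Removing Variables from a Network} \label{sec:graph}

Throughout this section, Assumption~\ref{ass:block} holds, $A$ is a nonempty ancestral set, and $M$ is the moral graph of $G[A]$. Parents, children, and descendants refer to $G[A]$. Edges, neighbors, cliques, and components refer to $M$. We write $N[x]$ for $x$ together with its neighbors, and $\partial C$ for the variables outside $C$ that have a neighbor in $C$.

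Two variables are {\em spouses} if they have a common child and no arc joins them. A variable with no spouse is {\em single}. Every edge at a single variable is an arc. A set is {\em plain} if its members are single and it contains all their children. Each component of a plain set is plain, and removing a plain set from $A$ leaves an ancestral set. We shall find a short list of sets, computable from $M$ and $\kappa$, that includes a plain set whose removal can be detected whenever $G[A]$ has a v-structure.

\subsection{Peeling}

We use the elimination orderings familiar from chordal graphs (Rose et al., 1976). A set $E$ is {\em peelable} if its members can be deleted from $M$ one at a time, so that the remaining neighbors of each form a clique at the moment it is deleted. We call such an order a {\em peeling order}. A union of components of a peelable set is peelable, in the inherited order.

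For $S\subseteq A$, let $\peel(S)$ be the set obtained by deleting variables outside $S$ in this way until no more can be deleted. Ties are broken by a fixed rule.

\begin{lemma} \label{lem:peel}
(a) The set $\peel(S)$ contains every peelable set that is disjoint from $S$.

(b) Let $E$ be peelable, let $C\subseteq E$ be nonempty and connected, and let $w$ be the last member of $C$ in a peeling order of $E$. Then $w$ is a neighbor of every variable in $\partial C\setminus E$.
\end{lemma}

\Proof
(a) Suppose a peelable set disjoint from $S$ is not contained in $\peel(S)$. Take the first variable in its peeling order that lies outside $\peel(S)$. The neighbors of this variable outside $\peel(S)$ form a clique, so it could still have been deleted.

(b) Given $q\in\partial C\setminus E$, take a shortest path from $w$ to $q$ whose interior lies in $C$. If the interior is nonempty, consider its first member in the peeling order. Both of its neighbors on the path remain when it is deleted. They are therefore joined by an edge, and the path can be shortened. \qed

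\medskip

Let $X=\peel(\emptyset)$. For $h\in X$, let $K_h$ be the clique formed by $h$ and the neighbors that remain when $h$ is deleted. A clique that meets $X$ is contained in $K_h$, where $h$ is its first deleted member. Define
\[
\calS=\{\emptyset\}\cup\left\{K_h\setminus Y\ :\ h\in X,\ Y\subseteq K_h,\ \binom{|K_h|}{|Y|}\le\kappa\right\}.
\]
Every member of $\calS$ is a clique, and $|\calS|\le 1+n(n+1)\kappa\le2n^2\kappa$.

\begin{lemma} \label{lem:boundary}
A plain set $P$ is peelable. If $C$ is a component of $P$, then $\partial C\in\calS$. In particular, $\partial C$ is a clique.
\end{lemma}

\Proof
Delete the members of $P$ from latest to earliest. The remaining neighbors of each are its parents, which form a clique. Thus $P$ is peelable, and $P\subseteq X$.

Let $y_1$ be the earliest member of $C$, and put $Q=\partial C$. By Lemma~\ref{lem:peel}(b), $y_1$ is a neighbor of every member of $Q$. Because $C$ is plain, these neighbors are its parents. It has no parent in $C$, so $\Pi_{y_1}=Q$.

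Let $Y$ be a longest block that begins with $y_1$. We claim that $Q\cup Y$ is a maximal clique. If not, let $y$ be the earliest variable outside $Q\cup Y$ that is a neighbor of all its members. Since $y$ is a neighbor of $y_1$ and is not in $Q$, it lies in $C$ and is single. It is not a parent of any member of $Q\cup Y$, so it is a child of all of them. Any further parent of $y$ would be a neighbor of all of $Q\cup Y$ and earlier than $y$. Hence $\Pi_y=Q\cup Y$, and $y$ extends the block, a contradiction.

The maximal clique $Q\cup Y$ meets $X$, so it equals some $K_h$. Because $A$ is ancestral, $Y$ is a block of $G$. Assumption~\ref{ass:block} now gives $Q\in\calS$. \qed

\begin{lemma} \label{lem:cover}
Let $P$ be plain, and let $K$ be a clique that is disjoint from $P$ and meets $X$. Then some $S\in\calS$ contains $K$ and is disjoint from $P$.
\end{lemma}

\Proof
We have $K\subseteq K_h$ for some $h$. If $K_h$ is disjoint from $P$, take $S=K_h$. Otherwise $K_h$ meets a component $C$ of $P$, and then $K\subseteq\partial C$. Take $S=\partial C$. \qed

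\subsection{Candidates}

For an edge $xy$ and a set $S\in\calS$, let $E$ be the union of those components $C$ of $\peel(S\cup\{x,y\})$ for which $x,y\in\partial C$. If $E$ is nonempty, we call $(x,y,E)$ a {\em candidate}, and $|E|$ its {\em size}. There are at most $n^4\kappa$ candidates, and each set $E$ is peelable.

A candidate is {\em valid} if $E$ is plain and the moral graph of $G[A\setminus E]$ does not join $x$ and $y$. For example, the moral graph of $x\to z\leftarrow y$ is a triangle, and $(x,y,\{z\})$ is a valid candidate.

\begin{lemma}[Existence of Valid Candidates] \label{lem:exist}
Suppose that $y$ has a spouse and that all descendants of $y$ are single. Then there is a valid candidate $(x,y,E)$ in which $E$ consists of descendants of $y$.
\end{lemma}

\Proof
The set $P$ of descendants of $y$ is plain and contains no spouse of $y$. For a spouse $x$, put $B_x=(N[x]\cap N[y])\setminus P$. We first find a spouse $x$ and a set $S\in\calS$, disjoint from $P$, such that $X'=\peel(S\cup\{x,y\})$ is disjoint from $B_x$. Note that $X'\subseteq X$. Note also that, for any clique $K$ disjoint from $P$, we can choose such an $S$ containing $K\cap X$. We use Lemma~\ref{lem:cover} if $K$ meets $X$, and take $S=\emptyset$ otherwise.

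If $B_x$ is a clique for some spouse $x$, choose $S$ for $K=B_x$. Then $X'$ is disjoint from $B_x$.

Otherwise, let $x$ be any spouse, and choose $S$ for $K=\Pi_y$. The set $Z=N[y]\setminus(P\cup\{y\})$ consists of the parents and spouses of $y$. Suppose $X'$ meets $Z$, and let $z$ be the first member of $Z$ to be deleted. By the choice of $S$, $z$ is not a parent of $y$, so it is a spouse. All of $Z\cup\{y\}$ is present when $z$ is deleted. Hence $B_z$ is a clique, contrary to assumption. Thus $X'$ is disjoint from $Z\cup\{y\}$, which contains $B_x$.

In both cases, $P\subseteq X'$ by Lemma~\ref{lem:peel}(a). Every component $C$ of $P$ has $y\in\partial C$. If also $x\in\partial C$, then the clique $\partial C$ lies in $B_x$, and so $C$ is a component of $X'$. Conversely, suppose a component of $X'$ has both $x$ and $y$ in its boundary. By Lemma~\ref{lem:peel}(b), it contains a common neighbor of $x$ and $y$. This neighbor is not in $B_x$, so it lies in one of the components of $P$ just described.

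The set $E$ defined by $x$, $y$, and $S$ is therefore the union of the components of $P$ that have $x$ in their boundary. It is plain and contains every common child of $x$ and $y$. \qed

\medskip

The next lemma shows that a small invalid candidate has one of three defects. None of them requires us to detect a dependence along a long path.

\begin{lemma}[Defects of Invalid Candidates] \label{lem:defect}
Let $(x,y,E)$ be an invalid candidate, and suppose that no valid candidate has smaller size. Put $R=A\setminus E$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] The set $R$ is ancestral, and the moral graph of $G[R]$ joins $x$ and $y$.
\item[(b)] Some $w\in E$ is a neighbor of both $x$ and $y$ and has a child in $R$.
\item[(c)] There are an edge $wz$, with $w\in E$ and $z\in R$, and a set $S\in\calS$ containing $z$, such that $\rho_{wz}^{R\cup S\cup\{w\}}=0$ for all values of the parameters.
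\end{enumerate}
\end{lemma}

\ProofLet $P$ be the set of members of $E$ that have no descendant in $R$. It contains the children of its members. If some member of $P$ had a spouse, then Lemma~\ref{lem:exist}, applied to the latest such member, would give a smaller valid candidate. Hence $P$ is plain. If $P=E$, then (a) holds.

Otherwise, choose a component $C$ of $E$ for which $C'=C\setminus P$ is nonempty. Each component of $P$ inside $C$ has a boundary that meets $C'$ and, by Lemma~\ref{lem:boundary}, is a clique. A path through such a component can therefore be shortened to avoid it. It follows that $C'$ is connected and that $x,y\in\partial C'$. Let $w$ be the last member of $C'$ in a peeling order of $E$.

From each member of $C'$ there is a directed path to $R$, and this path stays in $C'$ until it reaches $R$. Let $z$ be the latest member of $R$ that has a parent in $C'$. No child of $z$ lies in $C'$, because the path from that child would reach a later such member. By Lemma~\ref{lem:peel}(b), $w$ is a neighbor of $x$, $y$, and $z$. If $w\in\Pi_z$, then (b) holds.

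Suppose that $w\notin\Pi_z$. The clique $\Pi_z\cup\{z\}$ is disjoint from $P$ and meets $E\subseteq X$. By Lemma~\ref{lem:cover}, it is contained in some $S\in\calS$ that is disjoint from $P$. Let $M'$ be the moral graph of $G[A\setminus P]$.

Every member of $C'$ that $M'$ joins to $z$ is a parent of $z$. Indeed, it is not a child of $z$. Nor can it share a child with $z$ in $A\setminus P$, because that child would lie either in $C'$, which we have excluded, or in $R$, contrary to the choice of $z$.

Now consider a path in $M'$ from $w$ to $z$ whose interior avoids $R\cup S$. All its variables except $z$ lie in $C'$, so the one before $z$ is a parent of $z$. But $w$ is not a parent of $z$, and $\Pi_z\subseteq S$. Hence no such path exists. Since $A\setminus P$ is ancestral, (c) follows. \qed

\section{Smooth Priors} \label{sec:prior}

We now turn to the parameters. Fix $L\ge1$ and $\delta\in(0,1)$. Let $\calC$ be the event that all eigenvalues of $\Sigma$ lie in $[1/L,L]$. On $\calC$, the eigenvalues of every $W^R$, and all the variances $v_z$, lie in the same interval.

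\begin{assumption}[Smoothness] \label{ass:smooth}
Given the variances and all other coefficients, each coefficient $b_{xz}$ with $x\in\Pi_z$ has a density bounded by $L$, whenever the variances lie in $[1/L,L]$.
\end{assumption}

\begin{assumption}[Conditioning] \label{ass:cond}
The event $\calC$ has prior probability at least $1-\delta$.
\end{assumption}

\noindent
We verify both assumptions for the BGe prior in Section~\ref{sec:bge}. In the three lemmas below, Assumption~\ref{ass:smooth} holds and $\eta\in(0,1)$. The sets and variables named in them do not depend on the parameters. In each proof we condition on the variances, which we may take to lie in $[1/L,L]$.

\begin{lemma}[Moral Edges] \label{lem:moral}
If $R$ is ancestral and the moral graph of $G[R]$ joins $x$ and $y$, then
\[
p\left(\calC,\ |\rho^R_{xy}|\le\eta\right)\le4L^3\sqrt\eta .
\]
\end{lemma}

\Proof
On this event, $|w^R_{xy}|\le L\eta$. Suppose that an arc joins the two variables, say $x\to y$. By Equation~\ref{eq:precision}, $w^R_{xy}$ is affine in $b_{xy}$ with slope $-1/v_y$. The event confines $b_{xy}$ to an interval of length at most $2L^2\eta$, and so has probability at most $2L^3\eta$.

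Otherwise $x$ and $y$ have a common child $z\in R$, and $w^R_{xy}$ is affine in $b_{xz}$ with slope $b_{yz}/v_z$. The probability that $|b_{yz}|\le\sqrt\eta$ is at most $2L\sqrt\eta$. When $|b_{yz}|>\sqrt\eta$, the event confines $b_{xz}$ to an interval of length at most $2L^2\sqrt\eta$. \qed

\begin{lemma}[Arcs into a Plain Set] \label{lem:plain}
Let $A$ be ancestral, let $E$ be plain in $G[A]$, and let $z\in R=A\setminus E$. If $J\subseteq E$ is a set of children of $z$ and $w\in J$, then
\[
p\left(\calC,\ |\rho^{R\cup J}_{wz}|\le\eta\right)\le2\sqrt n\,L^2\eta .
\]
\end{lemma}

\Proof
Take the means to be zero. Solving Equation~\ref{eq:model} for the members of $E$, we may write each $j\in E$ as
\[
j=\sum_{y\in E}F_{jy}\Big(\sum_{x\in\Pi_y\cap R}b_{xy}\,x+\epsilon_y\Big).
\]
The matrix $F$ is invertible and depends only on the arcs within $E$. Put $\zeta_j=\sum_yF_{jy}\epsilon_y$. The residual of the regression of $\zeta_w$ on the $\zeta_j$, $j\in J\setminus\{w\}$, has the form $\sum_yc_y\epsilon_y$. The vector $c$ is nonzero and depends only on $F$ and the variances.

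The variables $\epsilon_y$, $y\in E$, are independent of $R$. Hence the same expression is the residual of the regression of $w$ on the other members of $R\cup J$. In that regression, the coefficient of $z$ and the residual variance are
\[
\gamma=\sum_yc_y\,b_{zy},\qquad \sigma^2=\sum_yc_y^2\,v_y ,
\]
where $b_{zy}=0$ if $z\notin\Pi_y$.

The vector $c$ is supported on $J$ and its ancestors in $E$, and all these variables are children of $z$. To see this, let $y\in E$ be a parent of a child of $z$ in $E$. Because $y$ is single, an arc joins $y$ and $z$. Because $E$ contains the children of $y$, this arc is $z\to y$.

Choose $y$ to maximize $|c_y|$, so that $|c_y|\ge\sigma/\sqrt{nL}$. On $\calC$,
\[
|\rho^{R\cup J}_{wz}|=\frac{|\gamma|}{\sigma\sqrt{w^{R\cup J}_{zz}}}\ge\frac{|\gamma|}{\sigma\sqrt L}.
\]
The event therefore confines $b_{zy}$ to an interval of length at most $2\sqrt n\,L\eta$. \qed

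\medskip

The third lemma handles defect (b) of Lemma~\ref{lem:defect}. It compares three partial correlations, and needs no information about the paths that produce them.

\begin{lemma}[Hidden Parents] \label{lem:hidden}
Let $x$ and $y$ be distinct members of a set $R\subseteq U$. Let $w\notin R$ have a child $z\in R$, and put $R^+=R\cup\{w\}$. Then
\[
p\left(\calC,\ |\rho^R_{xy}|<\eta\,|\rho^{R^+}_{xw}|\,|\rho^{R^+}_{yw}|\right)\le5L^3\sqrt\eta .
\]
\end{lemma}

\Proof
Fix every parameter except $t=b_{wz}$. For $u\in\mathbb{R}^U$ and real $h$, define
\[
F(u,h)=\sum_{q\ne z}\frac{(g_q'u)^2}{v_q}+\frac{(g_z'u-h)^2}{v_z}.
\]
Let $\nu$ solve $g_z'\nu=1$ and $g_q'\nu=0$ for $q\ne z$. Then $\nu_z=1$, and $F(u,h)=(u-h\nu)'W^U(u-h\nu)$. Minimizing over the coordinates outside a set $V$ gives $(u_V-h\nu_V)'W^V(u_V-h\nu_V)$.

We compute this minimum for $V=R^+$ in another way. The sum over $q\ne z$ does not involve $t$. It is positive definite in the coordinates outside $R$, because the vectors $g_q$, $q\notin R$, restricted to those coordinates, form a unit triangular matrix. For a positive-definite matrix $B$, we have
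\[
\min_{\xi}\left\{(\xi-\xi_0)'B(\xi-\xi_0)+\frac{(g'\xi+c)^2}{v}\right\}=\frac{(g'\xi_0+c)^2}{v+g'B^{-1}g}.
\]
Applying this identity to the coordinates outside $R^+$, we find that the minimum of $F$ has the form
\[
F_1(u_R)+\left(\frac{u_w}{\sigma}-\alpha'u_R\right)^2+\frac{(\beta'u_R-h-(t-t_0)u_w)^2}{d}.
\]
Here the quadratic form $F_1$, the vectors $\alpha$ and $\beta$, and the numbers $\sigma>0$, $d>0$, and $t_0$ do not depend on $t$ or $h$.

Define $\theta\in(-\pi/2,\pi/2)$ by $\tan\theta=\sigma(t-t_0)/\sqrt d$. Put $\ell_1=\alpha'u_R$ and $\ell_2=(\beta'u_R-h)/\sqrt d$. Completing the square in $u_w$, we rewrite the minimum as
\begin{equation} \label{eq:rotate}
F_1(u_R)+\left(\frac{u_w}{\sigma\cos\theta}-\ell_1\cos\theta-\ell_2\sin\theta\right)^2+(\ell_1\sin\theta-\ell_2\cos\theta)^2 .
\end{equation}
Minimizing over $u_w$ removes the middle term.

First take $h=0$, and put $r_q=(\alpha_q^2+\beta_q^2/d)^{1/2}$ for $q\in R$. Equation~\ref{eq:rotate} gives $|w^{R^+}_{qw}|\le r_q\,(w^{R^+}_{ww})^{1/2}$. Hence $|\rho^{R^+}_{qw}|\le\sqrt L\,r_q$ on $\calC$. It also gives
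\[
w^R_{xy}=f+\tfrac12r_xr_y\cos(2\theta-\phi)
\]
where $f$ and $\phi$ do not depend on $t$. On the event in the lemma, $|w^R_{xy}|<\eta L^2r_xr_y$. Thus $r_xr_y>0$, and $\cos(2\theta-\phi)$ lies in a fixed interval of length $4L^2\eta$. For $0\le\psi_1\le\psi_2\le\pi$,
\[
\cos\psi_1-\cos\psi_2\ge1-\cos(\psi_2-\psi_1)\ge2(\psi_2-\psi_1)^2/\pi^2 .
\]
Consequently, $\theta$ lies in a fixed set of measure at most $\pi L\sqrt{2\eta}\le5L\sqrt\eta$.

It remains to pass from $\theta$ to $t$. On $\calC$, we have $\sigma^2\cos^2\theta=1/w^{R^+}_{ww}\ge1/L$. Taking $h=1$ and $u_R=0$ in Equation~\ref{eq:rotate}, and minimizing over $u_w$, we also have
\[
\frac{\cos^2\theta}{d}=\nu_R'W^R\nu_R\ge\frac1L ,
\]
because $z\in R$ and $\nu_z=1$. Hence $d\theta/dt=\sigma\cos^2\theta/\sqrt d\ge1/L$ on $\calC$. Since $\theta$ is increasing in $t$, the event confines $t$ to a set of measure at most $5L^2\sqrt\eta$. Assumption~\ref{ass:smooth} completes the proof. \qed

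\section{A General Procedure for Complete Data} \label{sec:alg}

Let $\hat\rho$ denote partial correlations computed from the sample covariance matrix, and set
\[
\eta=\left(\frac{\delta}{20\,n^{10}\kappa^2L^3}\right)^2,\qquad \varepsilon=\frac{\eta^3}{20}.
\]
The procedure starts with $A=U$ and repeats the following stage until $A$ is empty.

\begin{enumerate}
\item Form the graph $M$ on $A$ that joins $x$ and $y$ when $|\hat\rho^A_{xy}|\ge\eta/2$.
\item From $M$, compute $\calS$ and the candidates. List the candidates by increasing size, breaking ties by a fixed rule.
\item Select the first candidate $(x,y,E)$ that passes both of the following tests, where $R=A\setminus E$. If none passes, put $E=A$.
\begin{itemize}
\item[] {\em Test 1.} $|\hat\rho^R_{xy}|\le\varepsilon$.
\item[] {\em Test 2.} $|\hat\rho^{R\cup S\cup\{w\}}_{wz}|\ge\eta/2$ for every edge $wz$ of $M$ with $w\in E$ and $z\in R$, and every $S\in\calS$ that is empty or contains $z$.
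\end{itemize}
\item Delete $E$ from $M$ in a peeling order, assigning to each variable its remaining neighbors as parents. (If $E$ is not peelable, report failure.) Replace $A$ by $A\setminus E$.
\end{enumerate}

\begin{theorem} \label{thm:general}
There is an absolute constant $c$ with the following property. Given Assumptions~\ref{ass:block} through \ref{ass:cond} and $m\ge(n\kappa L/\delta)^c$ cases, the procedure returns a structure equivalent to $G$ with probability at least $1-2\delta$. It uses a number of arithmetic operations polynomial in $m$, $n$, and $\kappa$.
\end{theorem}

\Proof
The bound on operations follows from the sizes of $\calS$ and of the list of candidates. For correctness, we compare the procedure with an {\em ideal run}. At each stage, the ideal run uses the moral graph of $G[A]$ and selects the first valid candidate. If there is none, it puts $E=A$. In that case every variable is single; otherwise we could apply Lemma~\ref{lem:exist} to the latest variable with a spouse. Thus the ideal run always removes a plain set, and $A$ remains ancestral. The ideal run depends only on $G$ and $\kappa$.

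We first show that its output $\hat G$ is equivalent to $G$. Consider a stage, and a variable $z\in E$. In both structures, all parents of $z$ lie in $A$. Every edge of $M$ at $z$ is an arc of $G$, so the stage assigns the correct adjacencies. If $x\to z\leftarrow y$ is a v-structure of $G$, then $x$ and $y$ are spouses in $G[A]$. They lie outside $E$, and become parents of $z$ in $\hat G$. Conversely, two parents of $z$ in $\hat G$ are neighbors in $M$. If no arc of $G$ joins them, they are spouses and lie outside $E$. Since $E$ contains the children of $z$ in $A$, they are parents of $z$ in $G$. Finally, $\hat G$ is acyclic, because each variable is deleted before its assigned parents. Theorem~\ref{thm:vp} gives the claim.

Next, we list some bad events for each stage of the ideal run.
\begin{itemize}
\item For each edge of $M$, we take the event in Lemma~\ref{lem:moral}, with $R=A$.
\item For each valid candidate and each comparison in its Test 2, we take the event in Lemma~\ref{lem:plain}, with $J=(S\cap E)\cup\{w\}$. Because $S$ is empty or a clique containing $z$, the members of $J$ are neighbors of $z$. They are thus its children.
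\item For each candidate to which Lemma~\ref{lem:defect} applies, we fix one defect. For defect (a), we take the event in Lemma~\ref{lem:moral}. For defect (b), we take the event in Lemma~\ref{lem:hidden}.
\end{itemize}
There are at most $n$ stages, $n^4\kappa$ candidates per stage, and $n^4\kappa$ comparisons per Test 2. The list therefore has at most $2n^9\kappa^2$ events, each of probability at most $5nL^3\sqrt\eta$. Their union has probability at most $\delta/2$.

We use a standard bound for the sample covariance matrix $\hat\Sigma$ of normal data (Vershynin, 2018, Sections 4.6 and 4.7). There is an absolute constant $c_0$ such that, for $0<e\le1/2$ and $m\ge c_0(n+\log(1/\delta))/e^2$,
\[
(1-e)\Sigma\preceq\hat\Sigma\preceq(1+e)\Sigma
\]
with probability at least $1-\delta/2$. These inequalities pass to principal submatrices and Schur complements, and so to every $2\times2$ conditional covariance matrix. Hence all partial correlations are simultaneously estimated to within $2e/(1-e)\le4e$. We take $e=\varepsilon/4$, which is permitted for a suitable $c$.

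With probability at least $1-2\delta$, the event $\calC$ holds, no bad event occurs, and every estimate has error at most $\varepsilon$. We show by induction on the stages that the procedure then follows the ideal run.

Step 1 finds the moral graph, because its edges have $|\rho^A_{xy}|>\eta$ and its nonedges have $\rho^A_{xy}=0$. A valid candidate passes Test 1 because $\rho^R_{xy}=0$. It passes Test 2 because every correlation in that test exceeds $\eta$ in absolute value.

Now consider a candidate that precedes the first valid one, or any candidate if none is valid. Lemma~\ref{lem:defect} applies to it. With defect (a) it fails Test 1, and with defect (c) it fails Test 2. Suppose that it has defect (b) and passes Test 2. The comparisons for the edges $wx$ and $wy$, with $S=\emptyset$, show that $|\rho^{R^+}_{xw}|$ and $|\rho^{R^+}_{yw}|$ are at least $\eta/2-\varepsilon\ge\eta/3$. Since the event in Lemma~\ref{lem:hidden} does not occur,
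\[
|\rho^R_{xy}|\ge\eta^3/9>2\varepsilon ,
\]
and the candidate fails Test 1. The procedure therefore makes the same selection as the ideal run. \qed

\section{Special-Case Priors} \label{sec:special}

\subsection{The BGe Prior} \label{sec:bge}

The BGe metric starts from a normal--Wishart prior for a complete structure, with constants $\mu_0$, $\Nmu>0$, $T_0$, and $\NT$. Parameter independence and modularity then determine a prior for every structure (Heckerman and Geiger, 1995). We use the corrected degrees of freedom given by Kuipers et al.\ (2014).

\begin{assumption}[BGe Prior] \label{ass:bge}
Given the structure, the parameters are drawn from the BGe prior, with $T_0$ diagonal and $\NT\ge n+2$.
\end{assumption}

Rescaling the variables changes neither the learning problem nor our procedure, so we take $T_0=I$. Put $a=\NT-n+1\ge3$. The parameters of different variables are independent. If $z$ has $l$ parents, then
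\begin{equation} \label{eq:prior}
1/v_z\sim\chi^2_{a+l},\qquad (b_{xz})_{x\in\Pi_z}\mid v_z\ \sim\ N(0,v_zI).
\end{equation}
Given these parameters, $m_z$ is normal with mean $\mu_{0z}-\sum_xb_{xz}\mu_{0x}$ and variance $v_z/\Nmu$.

Under other priors, variances can grow exponentially along directed paths. Here the degrees of freedom rise with the number of parents at just the rate that keeps the expected variance constant.

\begin{lemma} \label{lem:moments}
Under the prior in Equation~\ref{eq:prior}, for every structure,
\[
\Ex\,\Sigma_{zz}=\frac1{a-2}\quad(z\in U),\qquad \Ex\,\tr\,\Sigma^{-1}\le n(a+2n).
\]
\end{lemma}

\Proof
Let $z$ have $l$ parents. The covariance matrix of the parents is independent of the parameters of $z$. By induction along the ordering,
\[
\Ex\,\Sigma_{zz}=\Ex v_z\cdot\Big(1+\sum_{x\in\Pi_z}\Ex\,\Sigma_{xx}\Big)=\frac{1+l/(a-2)}{a+l-2}=\frac1{a-2}.
\]
In Equation~\ref{eq:precision}, the term for $z$ has expected trace $a+2l$. \qed

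\begin{theorem}[Learning under the BGe Prior] \label{thm:bge}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{ass:bge} hold, let $\kappa\ge1$ and $\delta\in(0,1)$, and let $m\ge(\NT\kappa/\delta)^c$. Then one procedure, using a number of arithmetic operations polynomial in $m$, achieves both of the following.
\begin{enumerate}
\item[(a)] For every structure $G$ with $\kappa(G)\le\kappa$, it returns a structure equivalent to $G$ with probability at least $1-\delta$.
\item[(b)] If $G$ is drawn from any prior with $p(\kappa(G)>\kappa)\le\delta$, then the class it returns has expected posterior probability at least $1-2\delta$.
\end{enumerate}
\end{theorem}

\Proof
Let $L=4n\NT/\delta$. By Lemma~\ref{lem:moments},
\[
\Ex\,(\tr\,\Sigma+\tr\,\Sigma^{-1})\le n(a+2n+1)\le2n\NT .
\]
Markov's inequality shows that $\calC$ has probability at least $1-\delta/2$. When $v_z\ge1/L$, the conditional density of $b_{xz}$ is at most $\sqrt L\le L$. Theorem~\ref{thm:general}, with $\delta/2$ in place of $\delta$, gives (a).

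For (b), the returned class is a function of $D$. Its expected posterior probability is therefore the probability that it is the true class, which is at least $1-2\delta$. \qed

\medskip

In the setting of (b), the most probable class under the BGe metric is also the true class with probability at least $1-2\delta$, because its posterior probability is no smaller.

\subsection{Uniform Priors on Structures}

\begin{lemma} \label{lem:uniform}
There is an absolute constant $c_1$ such that, for every $\kappa\ge n$, the fraction of structures on $U$ with $\kappa(G)>\kappa$ is at most $c_1n\kappa^{-1/3}$.
\end{lemma}

\Proof
We may assume that $\kappa\ge2^{12}$, by taking $c_1\ge16$. If $\kappa(G)>\kappa\ge n$, then $G$ has a block of length $j\ge2$ for which $f=|Q|+j$ exceeds $\log_2\kappa$.

Fix $j$ and $f$, and consider pairs $(G,Y)$ in which $Y$ is such a block of $G$. The number of arcs into $y_1,\ldots,y_{j-1}$ is
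\[
(j-1)(f-j)+\binom{j-1}2\ \ge\ (j-1)(f/2-1).
\]
Deleting any subset of these arcs gives a structure $G'$. The pair $(G',Y)$ determines both $G$ and the subset, because $Q$ can be read from the unchanged parents of $y_j$. Moreover, each $G'$ occurs with at most $nf^{j-1}$ sequences $Y$, because $y_1,\ldots,y_{j-1}$ are among the $f-1$ parents of $y_j$.

The expected number of such blocks in a uniformly chosen structure is thus at most $n(f2^{1-f/2})^{j-1}$. For $f\ge12$, we have $f2^{1-f/2}\le1/2$. Summing over $j\ge2$ gives at most $4nf2^{-f/2}$, and summing over $f>\log_2\kappa$ gives the lemma. \qed

\begin{theorem} \label{thm:uniform}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{ass:bge} hold, and let the prior be uniform over all structures on $U$, or over all equivalence classes. Given $m\ge(\NT/\delta)^c$ cases, the true class can be found with probability at least $1-\delta$, using a number of arithmetic operations polynomial in $m$. The class found has expected posterior probability at least $1-\delta$.
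\end{theorem}

\Proof
For the prior on structures, take $\kappa$ to be a sufficiently large constant times $(n/\delta)^3$. Then combine Lemma~\ref{lem:uniform} with Theorem~\ref{thm:bge}, applied with $\delta/2$.

For the prior on classes, choose one structure from each class. By likelihood equivalence, the choice does not affect the distribution of $D$. Schmid and Sly (2022, Theorem 1.3) show that the ratio of the number of classes to the number of structures tends to a positive constant. Hence Lemma~\ref{lem:uniform} holds for the chosen structures with a larger $c_1$, and the same argument applies. \qed

\section{Necessity of the Block Assumption} \label{sec:lower}

We now show that a polynomial dependence on $\kappa$ cannot be avoided, whatever the computing time. The argument is a standard change of measure, in which likelihood equivalence supplies the common reference distribution. Many structures can be obtained by deleting a few arcs from the members of a single class, and each deletion raises the metric by a factor of order at most $\sqrt{km}$ on a typical database.

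\begin{lemma} \label{lem:change}
Let Assumption~\ref{ass:bge} hold. Let $\calG$ be a set of pairwise inequivalent structures. Suppose that each $G\in\calG$ is obtained by deleting $r\ge1$ arcs from a structure $G^+$ with at most $k$ parents per variable, and that all the structures $G^+$ are equivalent. Draw $G$ uniformly from $\calG$. If a method selects from $m$ cases a set $H$ of at most $h$ classes that contains the true class with probability at least $1/2$, then
\[
h^2(m+1)\ \ge\ \frac{|\calG|^{2/r}}{256\,(k+2)}.
\]
\end{lemma}

\Proof
Let $T=(t_{xy})$ be the posterior matrix
\[
T=I+S_m+\frac{\Nmu m}{\Nmu+m}(\bar x-\mu_0)(\bar x-\mu_0)',
\]
where $\bar x$ is the sample mean and $S_m$ is the scatter matrix. Write $T^X$ for its submatrix on $X$, and put $t_{z|X}=|T^{X\cup\{z\}}|/|T^X|$. This quantity does not increase as $X$ grows. By the BGe formula (Heckerman and Geiger, 1995; Kuipers et al., 2014), $p(D|G)$ is proportional to a product with one factor per variable. The factor for a variable $z$ with $l$ parents is
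\[
\frac{\Gamma((m+a+l)/2)}{\Gamma((a+l)/2)}\ |T^{\Pi_z}|^{-1/2}\ t_{z|\Pi_z}^{-(m+a+l)/2},
\]
and the constant of proportionality does not depend on $G$.

For $u\ge1/2$, we have $\sqrt{u-1/2}\le\Gamma(u+1/2)/\Gamma(u)\le\sqrt u$. It follows that deleting an arc $x\to z$ multiplies the factor for $z$ by at most
\[
Z_{xz}=\left(\frac{a+k-1}{m+a-2}\ t_{xx}\,t_{zz}\right)^{1/2}.
\]

Under any structure, the mean vector given $\Sigma$ is normal with mean $\mu_0$ and covariance $\Sigma/\Nmu$. Hence $\Ex(T\mid\Sigma)=I+m\Sigma$, and Lemma~\ref{lem:moments} gives $\Ex\,t_{xx}=(m+a-2)/(a-2)$. By the Cauchy--Schwarz inequality, and because $a\ge3$,
\[
\Ex\,Z_{xz}\le\frac{\sqrt{(a+k-1)(m+a-2)}}{a-2}\le\lambda,\qquad\lambda=\sqrt{(k+2)(m+1)}.
\]

By likelihood equivalence, $p_0(D)=p(D|G^+)$ is the same density for all $G\in\calG$. The ratio $p(D|G)/p_0(D)$ is at most a product of $r$ terms $Z_{xz}$, and so at most the $r$th power of their average. By Markov's inequality, it exceeds $(4\lambda)^r$ with probability at most $1/4$ under $G$. Consequently, the probability that $H$ contains the true class is at most
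\[
\frac14+\frac{(4\lambda)^r}{|\calG|}\sum_{G\in\calG}p_0(H\mbox{ contains the class of }G)\ \le\ \frac14+\frac{h\,(4\lambda)^r}{|\calG|}.
\]
If this probability is at least $1/2$, then $\lambda\ge|\calG|^{1/r}/(16h)$. \qed

\begin{theorem} \label{thm:lower}
Let Assumption~\ref{ass:bge} hold, and let $2\le s\le(k+1)/2$ and $k<n$. There is a prior on the structures with at most $k$ parents per variable and blocks of length at most $s$ that has the following property. If a method selects from $m$ cases at most $h$ classes, and these include the true class with probability at least $1/2$, then
\[
h^2(m+1)\ \ge\ \frac{1}{256\,(k+2)}\binom{k+1}{s}^{1/4}.
\]
\end{theorem}

\Proof
Put $r=\lfloor(k+3)/(s+1)\rfloor-1$, so that $r\ge1$. Fix $r$ pairs of variables $(x_i,y_i)$, and $(r+1)(s-1)$ further variables. These number at most $k+1$ in all. The other variables remain isolated.

Divide the further variables into labeled groups $B_0,\ldots,B_r$ of size $s-1$, and order each group by a fixed rule. Let $G^+$ be complete on the chosen variables, with ordering
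\[
B_0,\ x_1,\ y_1,\ B_1,\ \ldots,\ x_r,\ y_r,\ B_r .
\]
Let $G$ be obtained by deleting the $r$ arcs $x_i\to y_i$. No arc of $G$ that leaves $x_i$ or $y_i$ is covered, and no covered arc passes over a pair. A block therefore lies within one group and one member of the following pair, and has length at most $s$.

Let $\calG$ be the set of structures $G$ obtained from all divisions, with the uniform prior. All the structures $G^+$ are equivalent. A member $z$ of $B_j$ forms a v-structure $x_i\to z\leftarrow y_i$ exactly when $i\le j$, so different divisions give inequivalent structures. Their number is
\[
|\calG|=\frac{((r+1)(s-1))!}{((s-1)!)^{r+1}}\ \ge\ ((r+1)!)^{s-1}.
\]
Pairing the factors $i$ and $r+3-i$, for $2\le i\le r+1$, shows that $((r+1)!)^2\ge(2r+2)^r$. Hence $|\calG|^{2/r}\ge(2r+2)^{s-1}$. On the other hand, $(k+1)/s\le\frac32(r+2)$, and so
\[
\binom{k+1}{s}\le\left(\frac{3e}{2}(r+2)\right)^{s}\le(2r+2)^{2s}\le(2r+2)^{4(s-1)}.
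\]
Lemma~\ref{lem:change} now gives the theorem. \qed

\medskip

For example, when $k=2s-1$, the construction has $r=1$ and $|\calG|=\binom{2s-2}{s-1}$. Lemma~\ref{lem:change} then shows that selecting the true class requires at least of order $4^k/k^2$ cases, although the variables involved have only $O(k^2)$ parameters.

\begin{corollary} \label{cor:iff}
Let Assumption~\ref{ass:bge} hold with $\NT=n+2$. Let $k$ and $s$ be functions of $n$ with $2\le s\le(k+1)/2$ and $k<n$. Consider the structures with at most $k$ parents per variable and blocks of length at most $s$. Some method recovers the class of each of them, with probability at least $2/3$, from polynomially many cases if and only if $\binom{k+1}{s}$ is bounded by a polynomial in $n$. When this condition holds, polynomially many arithmetic operations also suffice.
\end{corollary}

\Proof
Sufficiency follows from Equation~\ref{eq:ks} and Theorem~\ref{thm:bge}(a). Necessity follows from Theorem~\ref{thm:lower} with $h=1$. \qed

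\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In {\em Uncertainty in Artificial Intelligence}.

\item Franquesa Mon\'es, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. Preprint.

\item Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. In {\em Artificial Intelligence and Statistics}.

\item Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. In {\em Artificial Intelligence and Statistics}.

\item Heckerman, D. and Geiger, D. (1995). Learning Bayesian networks: A unification for discrete and Gaussian domains. In {\em Uncertainty in Artificial Intelligence}. Revised 2021, arXiv:1302.4957.

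\item Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. {\em Journal of Machine Learning Research}, 8:613--636.

\item Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of Gaussian directed acyclic graphical models. {\em Annals of Statistics}, 42:1689--1691.

\item Lauritzen, S. L. (1996). {\em Graphical Models}. Oxford University Press.

\item Mokhtarian, E., Akbari, S., Ghassami, A., and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning. In {\em KDD Workshop on Causal Discovery}.

\item Robins, J. M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. {\em Biometrika}, 90:491--515.

\item Rose, D. J., Tarjan, R. E., and Lueker, G. S. (1976). Algorithmic aspects of vertex elimination on graphs. {\em SIAM Journal on Computing}, 5:266--283.

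\item Schmid, D. and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

\item Uhler, C., Raskutti, G., B\"uhlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. {\em Annals of Statistics}, 41:436--463.

\item van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. {\em Annals of Statistics}, 41:536--567.

\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In {\em Uncertainty in Artificial Intelligence}.

\item Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\item Zhang, J., Shiragur, K., and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence queries. In {\em Artificial Intelligence and Statistics}.

\end{list}

\end{document}
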